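# Optimized Covariance Intersection over Time-varying Directed Networks: Optimal Designs and Polynomial Error Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— Agents in a broadcast network can estimate a continuous variable by taking weighted geometric averages of their neighbors' densities. With prescribed weights, the error can be exponentially large in the network size. We prove that agents avoid this loss by choosing their weights greedily, as in classical covariance intersection. The network is any data-independent sequence of digraphs in which every agent can reach every other within $B$ rounds. For a static, collectively identifiable linear-Gaussian model, the determinant rule drives each agent's information per round to the D-optimal design over all sensors. In fixed dimension the transient has order $B^2$, which is sharp up to a logarithm. For a collectively detectable linear-Gaussian target with nondegenerate process noise and spectral radius at most one, a weighted trace rule has limiting mean squared error polynomial in $B$. For power-bounded dynamics this error is $O(B^2)$ and the rule does not depend on $B$. For general likelihoods, $n$ labelled agents that exchange $n$ extra numbers obtain the learning rate of a doubly stochastic network.**

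***Index Terms*— Sensor networks, Distributed estimation, Covariance intersection, Optimal design**

## I. Introduction

A sensor that broadcasts its estimate seldom knows who received it, or how much its neighbors' estimates overlap with its own. Geometric pooling suits this situation, because it needs one density per agent and no knowledge of the topology. Its weakness is that the topology then decides how much each sensor counts.

Paritosh, Atanasov and Martínez [16] analyze geometric pooling for continuous variables over $C$-connected digraphs, building on results for finitely many hypotheses [11], [14]. Their guaranteed rate carries the factor $n^{-nC-1}$, a lower bound on the influence of one of the $n$ agents. Exponential dependence is real for prescribed weights, as Section VI shows. Doubly stochastic weights behave well [18], but broadcasting agents generally cannot construct them.

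For Gaussian densities, geometric pooling is covariance intersection [9], whose weights are traditionally chosen to minimize the determinant or trace of the fused covariance. The stability theory of distributed filters takes a different route. It propagates information along edges with weights bounded below [2], which gives constants exponential in the path length; see [7] for time-varying systems. He et al. [5] optimize the weights under the constraint of improving on fixed ones, and inherit the fixed-weight bound.

The closest results on unconstrained greedy weights concern the fusion of given matrices over fixed undirected graphs. Iterated covariance intersection reaches consensus [6], and reaches the global optimum if each agent keeps offering its own input matrix [17]. Those results do not cover recursions that accumulate observations.

Other remedies change the algorithm or use global knowledge. Weights can be designed offline for a known graph [1]. Push-sum gives network-independent asymptotic rates when out-degrees are known [15]. Liang et al. [12] observe that limiting influence can be controlled instead of estimated, using agent labels and a correction step; their worst-case mixing bound is exponential. Observers based on age of information [13] require a centralized design phase.

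**Statement of contributions:** We show that the greedy choice of weights is itself enough.

1. For static linear-Gaussian models, the determinant rule attains the D-optimal design, with an explicit finite-time bound (Theorem 1). No weights on any network give an asymptotically larger determinant.
2. For general likelihoods and labelled agents, the same rule replaces the factor $n^{-nC-1}$ by $1/n$ (Theorem 2).
3. For linear-Gaussian tracking with nondegenerate process noise, a weighted trace rule has polynomial error on all networks whenever any algorithm does (Theorem 3 and Remark 2).
4. In tracking, equal weights can give exponential mean squared error, and the determinant rule can give an exponential covariance (Proposition 2).

To our knowledge, these are the first polynomial guarantees for covariance intersection on general directed networks. The proofs use no mixing estimate. They rest on the fact that a greedy agent can lose much of a neighbor's information only by improving substantially on that neighbor's objective value.

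## II. Problem Formulation

At time $t$, agent $i\in\mathcal V=\{1,\dots,n\}$ hears the agents in a set $\mathcal N_{i,t}$ that contains $i$. A *path* from $(j,s)$ to $(i,t)$ is a sequence $i_s=j,\dots,i_t=i$ with $i_k\in\mathcal N_{i_{k+1},k}$.

**Assumption 1** (Dynamic diameter). *The sets $\mathcal N_{i,t}$ are deterministic. There is an integer $B\ge1$ such that a path leads from $(j,s)$ to $(i,s+B)$ for all $i,j,s$.*

In a $C$-connected network, the set reached from an agent grows every $C$ rounds until it is $\mathcal V$. Hence $B=(n-1)C$ suffices.

**Assumption 2** (Linear-Gaussian model). *The state $x_t\in\mathbb R^d$ and the observations satisfy*
$$x_{t+1}=Fx_t+w_t,\qquad z_{i,t}=H_ix_t+v_{i,t},\tag{1}$$
*where $x_0\sim\mathcal N(\mu_0,\Omega_0^{-1})$, $w_t\sim\mathcal N(0,Q)$ and $v_{i,t}\sim\mathcal N(0,I)$ are independent. All agents start from the law of $x_0$.*

Write $S_i=H_i^\top H_i$, which may be singular or zero. The model is *static* if $F=I$ and $Q=0$. Theorem 2 dispenses with Assumption 2.

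**Problem 1.** *Can the agents choose their pooling weights, using only the messages just received, so that their performance depends at most polynomially on $B$?*

## III. Geometric Pooling with Greedy Weights

Let $A_t$ be row stochastic, with row $i$ supported on $\mathcal N_{i,t}$. For a static parameter with likelihoods $q_i$, the update of [16] is
$$p_{i,t+1}(x)\propto q_i(z_{i,t+1}|x)^\alpha\prod_jp_{j,t}(x)^{A_{t,ij}}.\tag{2}$$
Under Assumption 2 we take $\alpha=1$ and propagate the pooled density through the dynamics before the observation. Then $p_{i,t}=\mathcal N(\mu_{i,t},P_{i,t})$ with $P_{i,t}=\Omega_{i,t}^{-1}$, and
$$\begin{aligned}
\bar\Omega_{i,t}&=\sum_jA_{t,ij}\Omega_{j,t},\qquad \bar\mu_{i,t}=\bar P_{i,t}\sum_jA_{t,ij}\Omega_{j,t}\mu_{j,t},\\
\Omega_{i,t+1}&=(F\bar P_{i,t}F^\top+Q)^{-1}+S_i,\\
\mu_{i,t+1}&=F\bar\mu_{i,t}+P_{i,t+1}H_i^\top(z_{i,t+1}-H_iF\bar\mu_{i,t}),
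\end{aligned}\tag{3}$$
where $\bar P_{i,t}=\bar\Omega_{i,t}^{-1}$. Agent $i$ selects its row of $A_t$ by one of two convex programs:

- The **determinant rule** maximizes $\log\det\bar\Omega_{i,t}$.
- The **$W$-trace rule** minimizes $\operatorname{tr}(W\bar P_{i,t})$, for a common matrix $W\succ0$.

In both cases $\bar\Omega_{i,t}$ is unique, and ties among weights are broken deterministically. The rules use no labels or out-degrees. They may assign zero weight to any neighbor, including the agent itself.

The weights do not depend on the observations, so the standard consistency property holds [5], [9]:
$$\mathbb E[(\mu_{i,t}-x_t)(\mu_{i,t}-x_t)^\top]\preceq P_{i,t}.\tag{4}$$
Indeed, Kalman steps preserve (4). Pooling preserves it by matrix convexity of $y\mapsto yy^\top$, applied to the vectors $\Omega_{j,t}(\mu_{j,t}-x_t)$. Upper bounds on $P_{i,t}$ therefore bound the true error.

## IV. Analysis for a Static Parameter

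Here $\Omega_{i,t+1}=\bar\Omega_{i,t}+S_i$, and we suppose $\sum_jS_j\succ0$. Let $M$ maximize the determinant over the convex hull of $S_1,\dots,S_n$. This is the information matrix of the *D-optimal design*. Its first-order condition is $\operatorname{tr}(M^{-1}S_j)\le d$ for all $j$ [10]. Define
$$u_{i,t}=\Big(\frac{\det\Omega_{i,t}}{\det M}\Big)^{1/d},\qquad u_t=\max_iu_{i,t},\qquad \Gamma_t=\max_{i,j}\operatorname{tr}(P_{i,t}S_j).$$
Thus $u_{i,t}$ measures agent $i$'s information in optimally allocated observations. The quantity $\Gamma_t$ bounds any agent's mean squared error in any measured quantity $H_jx$.

For arbitrary weights on any network,
$$\Omega_{i,t}=\Omega_0+\sum_jN_{ij}(t)S_j,\qquad N_{ij}(t)=\sum_{k=1}^t[A_{t-1}\cdots A_k]_{ij},\tag{5}$$
where the empty product is $I$ and $\sum_jN_{ij}(t)=t$. With $\bar u=\operatorname{tr}(M^{-1}\Omega_0)/d$, the arithmetic–geometric mean inequality gives the ceiling
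$$u_{i,t}\le\operatorname{tr}(M^{-1}\Omega_{i,t})/d\le t+\bar u.\tag{6}$$

We show that the determinant rule attains this ceiling asymptotically. The first step is an instance of the Pythagorean inequality for information projections [4].

**Lemma 1** (Loss is paid for by gain). *Under the determinant rule, let $j\in\mathcal N_{i,t}$ and $g=\log\det\bar\Omega_{i,t}-\log\det\Omega_{j,t}$. Then $g\ge0$ and*
$$\operatorname{tr}(\bar P_{i,t}\Omega_{j,t})\le d,\qquad \Omega_{j,t}\preceq e^{\sqrt{2g}}\,\bar\Omega_{i,t}.$$

*Proof.* The derivative of $\log\det$ at $\bar\Omega_{i,t}$ toward $\Omega_{j,t}$ is nonpositive, which is the trace bound. The eigenvalues $\lambda_k$ of $\bar P_{i,t}\Omega_{j,t}$ therefore satisfy
$$g=-\sum_k\log\lambda_k\ge\sum_k(\lambda_k-1-\log\lambda_k).$$
Each summand is nonnegative, and it is at least $\frac12\log^2\lambda_k$ when $\lambda_k\ge1$. ■

**Lemma 2** (Progress). *Consider the static model under Assumption 1 and the determinant rule. Let $T\ge1$ be an integer, $r=t-T-2B\ge0$ and $D=d\log(u_t/u_r)$. Then $D>0$ and*
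$$\Gamma_t^{-1/2}\ge\sqrt{T/D}-B.\tag{7}$$

*Proof.* Put $f_{i,s}=\log\det\Omega_{i,s}$ and $f_s=\max_if_{i,s}$, so that $D=f_t-f_r$. The log-determinant is nondecreasing along paths. Hence $f_s$ is nondecreasing and $f_{j,s}\ge f_{s-B}$ for all $j$.

Let $\Delta_s=f_{s+B}-f_{s-B}$. On a path from $(j,s)$ to $(i,s+B)$, the gains $g$ sum to at most $\Delta_s$. Observations only increase information, so Lemma 1 and Cauchy–Schwarz give
$$\Omega_{i,s+B}\succeq e^{-\sqrt{2B\Delta_s}}\,\Omega_{j,s}\quad\text{for all }i,j.$$
A lower bound shared by all agents persists at later times.

Choose $i,j$ attaining $\Gamma_t$. For $r+B<s\le t-B$, concavity of $\log\det$ yields
$$f_{j,s}-f_{j,s-1}\ge\log\frac{\det\Omega_{j,s}}{\det(\Omega_{j,s}-S_j)}\ge\operatorname{tr}(P_{j,s}S_j)\ge e^{-\sqrt{2B\Delta_s}}\,\Gamma_t.$$
Sum over these $T$ values of $s$. The left sides total at most $D$. Also $\sum_s\Delta_s\le2BD$, since each increment of $f$ is counted at most $2B$ times. Jensen's inequality gives
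$$D\ge T\,\Gamma_t\,e^{-2B\sqrt{D/T}}.$$
Taking square roots and using $e^{-y}\ge1-y$ proves (7). ■

**Theorem 1** (Optimal design). *Let Assumptions 1–2 hold for a static model with $\sum_jS_j\succ0$. Under the determinant rule, every agent $i$ satisfies the following.*

1. *For all $t\ge1$,*
$$u_{i,t}\ge t-16B\sqrt{dt}-9dB^2\log^+(t/u_0).\tag{8}$$
2. *$\Omega_{i,t}/t\to M$ as $t\to\infty$.*
3. *There is an absolute constant $c_0\ge72$ such that $\Gamma_t\le8d/t$ for all*
$$t\ge t_*:=\max\{\bar u,\;c_0\,dB^2\log(e+dB^2/u_0)\}.$$

*Proof.* Put $b=B\sqrt d$ and $R=\sqrt{u_t}+b$. Since $M$ is a convex combination of the $S_j$,
$$1/u_{i,t}\le\operatorname{tr}(P_{i,t}M)/d\le\Gamma_t/d.$$
Lemma 2 therefore implies $\log(u_t/u_r)\ge T/R^2$ whenever $r=t-T-2B\ge0$.

Introduce the increasing function
$$\Psi(u)=u+12b\sqrt u+9b^2\log u,\qquad u\Psi'(u)=(\sqrt u+3b)^2.$$
Take $T=\lceil R\rceil$. If $r\ge0$, then
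$$\Psi(u_t)-\Psi(u_r)\ge\int_0^{T/R^2}(R+2b)^2e^{-y}dy\ge\frac{(R+2b)^2\,T}{R^2+T}\ge T+2B=t-r.$$
The last inequality holds because $b\ge B\ge1$ and
$$(R^2+T)(1+2B/T)\le R^2+R+1+2b+2bR\le(R+2b)^2.$$
If $r<0$, then $t\le\sqrt{u_t}+3b$, so $\Psi(u_t)\ge t-3b+9b^2\log u_0$. By strong induction this last bound holds for every $t$.

Considering the cases $u_t>t$ and $u_t\le t$ separately, we obtain
$$u_t\ge t-3b-12b\sqrt t-9b^2\log^+(t/u_0).$$
Now $u_{i,t}\ge u_{t-B}$ gives (8) for $t\ge B$. For $t<B$ the right side of (8) is negative.

By (6) and (8), the arithmetic and geometric means of the eigenvalues of $M^{-1}\Omega_{i,t}/t$ both tend to one. All these eigenvalues then tend to one, which proves part 2.

For part 3, take $r=\lceil t/2\rceil$ and $T=t-r-2B$. If $c_0$ is large enough, then $T\ge t/3$, (8) gives $u_r\ge t/4$, and (6) gives $u_t\le2t$. Hence $D\le d\log8$, and (7) yields
$$\Gamma_t^{-1/2}\ge\sqrt{t/(3d\log8)}-B\ge\sqrt{t/(8d)}.\qquad■$$

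The network thus reproduces the outcome of Wynn's sequential design procedure [19], although no agent ever compares the sensors.

The weights can also be generated by auxiliary matrices and then used for densities of any form. Let the $z_{i,t}\sim q_i(\cdot|x_\star)$ be independent, with positive, jointly measurable likelihoods, and let all agents share a positive prior $p_0$. Define
$$K_j(x)=\mathrm{KL}\big(q_j(\cdot|x_\star)\,\|\,q_j(\cdot|x)\big),\qquad \beta_j(x)=-\log\int\sqrt{q_j(z|x_\star)q_j(z|x)}\,dz,$$
and $\beta=\sum_j\beta_j$.

**Theorem 2** (General likelihoods). *Let Assumption 1 hold. Run (2) with the weights that the determinant rule produces for the auxiliary static model $d=n$, $\Omega_0=I$, $S_j=e_je_j^\top$. This requires agent labels and $n$ extra numbers per message. Put $t_*=c_0nB^2\log(e+B^2)$.*

1. *For all $\alpha>0$, all $x$ and all $t\ge t_*$,*
$$\mathbb P\Big(\frac{p_{i,t}(x)}{p_{i,t}(x_\star)}>\frac{p_0(x)}{p_0(x_\star)}e^{-\alpha t\beta(x)/(9n)}\Big)\le e^{-t\beta(x)/(18n)}.$$
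2. *If every $K_j(x)$ is finite, then almost surely*
$$\frac1t\log\frac{p_{i,t}(x)}{p_{i,t}(x_\star)}\to-\frac\alpha n\sum_jK_j(x).$$
3. *For $0<\alpha<1$, $c_\alpha=2\min(\alpha,1-\alpha)$ and $t\ge t_*$,*
$$\mathbb E\int\beta\,p_{i,t}\,dx\le-\frac{9n}{c_\alpha t}\log\int p_0\,e^{-\alpha t\max_jK_j}\,dx.$$

*Proof.* Here $M=I/n$, $u_0=\bar u=n$ and $\Omega_{i,t}=\operatorname{diag}(1+N_{ij}(t))_j$. Theorem 1 gives $N_{ij}(t)/t\to1/n$, and $N_{ij}(t)\ge t/(9n)$ for $t\ge t_*$.

Unrolling (2) gives $p_{i,t}\propto p_0e^{\alpha\Lambda}$, where
$$\Lambda(x)=\sum_{k=1}^t\sum_j[A_{t-1}\cdots A_k]_{ij}\log\frac{q_j(z_{j,k}|x)}{q_j(z_{j,k}|x_\star)}.$$
The coefficients are deterministic and lie in $[0,1]$. Independence and Jensen's inequality give $\mathbb Ee^{\Lambda/2}\le\exp(-\sum_jN_{ij}\beta_j)$. Part 1 follows from Markov's inequality.

For part 2, split each centered log-likelihood ratio into a bounded centered part and a remainder with arbitrarily small absolute mean. Hoeffding's inequality and Borel–Cantelli handle the weighted sum of bounded parts. The strong law bounds the sum of absolute remainders. Hence $(\Lambda-\mathbb E\Lambda)/t\to0$ almost surely, and $\mathbb E\Lambda=-\sum_jN_{ij}K_j$.

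Part 3 follows the fractional-posterior argument of [3]. The cumulant generating function of a log-likelihood ratio is convex, vanishes at $0$ and $1$, and equals $-\beta_j$ at $1/2$. So $\mathbb Ee^{\alpha\Lambda+G}\le1$ for $G=c_\alpha t\beta/(9n)$. By Jensen's inequality,
$$\int G\,p_{i,t}\le\log\int p_0e^{\alpha\Lambda+G}-\log\int p_0e^{\alpha\Lambda}.$$
The first logarithm has nonpositive expectation. By convexity, the expectation of the second is at least $\log\int p_0e^{\alpha\mathbb E\Lambda}$. Finally, $\mathbb E\Lambda\ge-t\max_jK_j$. ■

**Remark 1.** The auxiliary matrices cannot simply be replaced by minimizing the entropy of the pooled density, as proposed in [8]. Take a complete graph, exponential observations of rate $x_\star$, and a Gamma prior. Minimum entropy puts all weight on the agent with the largest new observation. The densities then concentrate at the wrong value $x_\star/(1+\frac12+\dots+\frac1n)$.

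## V. Analysis for a Moving Target

Suppose $Q\succ0$ and the spectral radius satisfies $\rho(F)\le1$. Let $\ell$ be the degree of the minimal polynomial of $F$. Let $\nu$ be the size of the largest Jordan block on the unit circle, with $\nu=1$ if there is none. Thus $\nu=1$ exactly when $F$ is power bounded.

Fix a Jordan basis of complex row vectors,
$$\xi_{k,r}F=\lambda_k\xi_{k,r}+\xi_{k,r+1},\qquad r\ge0,$$
where vectors beyond the end of block $k$ are zero. Fix $\theta\in(0,\frac12]$ with $|\lambda_k|\le1-2\theta$ for all stable blocks. For $\epsilon\in(0,1]$, put $y_{k,r}=\epsilon^{-r}\xi_{k,r}$ if $|\lambda_k|=1$, and $y_{k,r}=\theta^{-r}\xi_{k,r}$ otherwise. Let $Y$ have these rows, and set
$$W_\epsilon=\operatorname{Re}(Y^*Y),\qquad \tau(P)=\operatorname{tr}(W_\epsilon P)=\sum_{k,r}y_{k,r}Py_{k,r}^*.$$
If $\nu=1$, then $W_\epsilon$ does not depend on $\epsilon$. If $F$ is normal, an orthonormal basis gives $W_\epsilon=I$.

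For a complex row vector $a$, let $|a|$ be its Euclidean norm, $\|a\|=|aY^{-1}|$ and $\sigma_P(a)=(aPa^*)^{1/2}$. Write $\sigma_{i,t}$ for $\sigma_{P_{i,t}}$.

**Lemma 3** (Variance increase is paid for by gain). *Under the $W_\epsilon$-trace rule, let $j\in\mathcal N_{i,t}$, $P=P_{j,t}$, $\bar P=\bar P_{i,t}$ and $g=\tau(P)-\tau(\bar P)$. Then $g\ge0$ and, for every $a$,*
$$\sigma_{\bar P}(a)^2\le\sigma_P(a)^2+\sigma_P(a)\,\|a\|\sqrt g.$$

*Proof.* Optimality in the direction of $\Omega_{j,t}$ gives $\tau(\bar PP^{-1}\bar P)\le\tau(\bar P)$. Hence $Z=P^{-1/2}(\bar P-P)Y^*$ has squared Frobenius norm
$$\tau(\bar PP^{-1}\bar P)-2\tau(\bar P)+\tau(P)\le g.$$
Now apply Cauchy–Schwarz to $a(\bar P-P)a^*=(aP^{1/2})Z(aY^{-1})^*$. ■

**Theorem 3** (Polynomial tracking error). *Let Assumptions 1–2 hold with $Q\succ0$ and $\rho(F)\le1$. Suppose $(F,\operatorname{col}_{j\in\mathcal J}H_j)$ is detectable for some $\mathcal J\subseteq\mathcal V$. There are constants $c,K>0$, depending only on $F$, $Q$ and $(H_j)_{j\in\mathcal J}$, such that the $W_\epsilon$-trace rule with $\epsilon=c/B^2$ satisfies*
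$$\limsup_{t\to\infty}\max_i\mathbb E|\mu_{i,t}-x_t|^2\le\limsup_{t\to\infty}\max_i\operatorname{tr}P_{i,t}\le KB^\kappa,$$
*where $\kappa=\max\{4\nu-2,\;2^{\ell+1}(\nu-1)\}$. If $F$ is power bounded, then $\kappa=2$ and the rule depends only on $F$.*

*Proof.* Assume $\epsilon\le1/B$. The letter $K$ denotes changing constants with the stated dependence. Let $\tau^{\rm st}$ be the part of $\tau$ contributed by stable blocks, and put $q=1+\tau(Q)\le K\epsilon^{2-2\nu}$.

The blocks of $YFY^{-1}$ have norm at most $1+\epsilon$, and the stable ones have norm at most $1-\theta$. Therefore
$$\tau(FPF^\top+Q)\le(1+\epsilon)^2\tau(P)-\theta\tau^{\rm st}(P)+q,\tag{9}$$
$$\|aF\|\le(1+\epsilon)\|a\|,\qquad\|a\|\le K|a|,\qquad|a|\le K\epsilon^{1-\nu}\|a\|.\tag{10}$$
Since $P_{i,s+1}\preceq F\bar P_{i,s}F^\top+Q$, Lemma 3 gives, for $j\in\mathcal N_{i,s}$,
$$\sigma_{i,s+1}(a)^2\le\sigma_{j,s}(aF)^2+\sigma_{j,s}(aF)\|aF\|\sqrt g+aQa^*.\tag{11}$$

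*Step 1: a budget for the gains.* Put $m_s=\max_i\tau(P_{i,s})$ and $T=B+\ell$. Fix an agent $i$ and a time $t\ge T$, and define
$$L=(1+\epsilon)^{2T}(m_{t-T}+Tq)\ge1,\qquad\Delta=L-\tau(P_{i,t}).$$
Iterating (9) along any path $(i_s)$ from time $t-T$ to time $t$, with gains $g_s$, gives
$$\tau(P_{i_t,t})+\sum_{s=t-T}^{t-1}\big[g_s+\theta\tau^{\rm st}(\bar P_{i_{s+1},s})\big]\le L.\tag{12}$$
Shorter paths in this window extend to full ones by self-loops. So every gain in the window is at most $L$, and on a path ending at $(i,t)$ the sum in (12) is at most $\Delta$. In particular,
$$\tau^{\rm st}(P_{i,t})\le\tau^{\rm st}(\bar P_{i,t-1})+q\le\Delta/\theta+q.\tag{13}$$

*Step 2: each sensor retains what it observes.* For $j\in\mathcal J$, let $\mathcal O_j$ be the complex span of the rows of $H_jF^l$, $0\le l<\ell$. It is invariant under right multiplication by $F$. With $\gamma=2^{1-\ell}$, we claim that
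$$\sigma_{j,t-B}(a)^2\le K|a|^2L^{1-\gamma},\qquad a\in\mathcal O_j.\tag{14}$$

Let $|a|=1$ and write $aF^{\ell-1}=\sum_{l<\ell}c_lH_jF^l$ with $|c_l|\le K$. Define $a_{\ell-1}=a$ and $a_{l-1}=(a_l-c_lH_j)F$. Then $a_0=c_0H_j$ and $|a_l|\le K$. Put $V_l=\sigma_{j,t-T+1+l}(a_l)^2$.

For $s\ge1$ we have $\Omega_{j,s}\succeq H_j^\top H_j$, so $\sigma_{j,s}(c_lH_j)\le|c_l|$. This gives $V_0\le K$. The triangle inequality and (11), applied to $a_l-c_lH_j$ along the self-loop, give
$$V_l\le K\big(1+V_{l-1}+\sqrt{V_{l-1}L}\big).$$
By induction $V_l\le KL^{1-2^{-l}}$, and $l=\ell-1$ is (14).

*Step 3: transport to agent $i$.* Inequality (11) implies that each link satisfies
$$\sigma_{i_{s+1},s+1}(a)\le\sigma_{i_s,s}(aF)+\tfrac12\|aF\|\sqrt{g_s}+\|a\|\sqrt q.$$
Iterate this along a path from $(j,t-B)$ to $(i,t)$. We have $(1+\epsilon)^B\le e$ and $\sum_s\sqrt{g_s}\le\sqrt{B\Delta}$. Applying (10) and (14) to $aF^B$ yields, for $a\in\mathcal O_j$,
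$$\sigma_{i,t}(a)^2\le K\|a\|^2\big(\epsilon^{2-2\nu}L^{1-\gamma}+B\Delta+B^2q\big).\tag{15}$$

*Step 4: assembling the state.* Let $|\lambda_k|=1$. By detectability, $\xi_{k,0}$ annihilates the collectively unobservable subspace. Hence $\xi_{k,0}=\sum_{j\in\mathcal J}a^j$ with $a^j\in\mathcal O_j$, independently of $\epsilon$.

The spectral projector of $\lambda_k$ is a polynomial in $F$. After multiplying by it, we may assume that each $a^j$ is a combination of vectors $\xi_{k',r'}$ with $\lambda_{k'}=\lambda_k$. For these,
$$\epsilon^{-r}\xi_{k',r'}(F-\lambda_kI)^r=\epsilon^{r'}y_{k',r'+r}.$$
So in the decomposition
$$y_{k,r}=\sum_{j\in\mathcal J}\epsilon^{-r}a^j(F-\lambda_kI)^r,$$
the $j$th summand lies in $\mathcal O_j$ and has $\|\cdot\|$-norm at most $K$, uniformly in $\epsilon$. Combining (13) and (15), we obtain a constant $K_1\ge1$ with
$$\tau(P_{i,t})\le K_1\big(\epsilon^{2-2\nu}L^{1-\gamma}+B\Delta+B^2q\big).\tag{16}$$

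*Step 5: contraction.* Let
$$L_*=\max\big\{(4K_1\epsilon^{2-2\nu})^{1/\gamma},\;4K_1B^2q\big\},\qquad\eta=\frac1{4K_1B}.$$
If $L\ge L_*$, then (16) gives $L=\tau(P_{i,t})+\Delta\le L/2+2K_1B\Delta$. Thus $\tau(P_{i,t})\le(1-\eta)L$. Otherwise $\tau(P_{i,t})\le L\le L_*$.

Choose $c=1/(16(\ell+1)K_1)$, so that $2T\epsilon\le\eta/2$. Since $i$ was arbitrary,
$$m_t\le\max\{L_*,\;e^{-\eta/2}(m_{t-T}+Tq)\}.$$
It follows that $\limsup_tm_t\le\max\{L_*,2Tq/\eta\}\le KB^\kappa$. Finally, $W_\epsilon\succeq W_1\succ0$ gives $\operatorname{tr}P\le K\tau(P)$, and (4) completes the proof. ■

For a random walk or a rotating target, the ordinary trace rule thus has error $O(B^2)$. For a constant-velocity target in any spatial dimension, $\ell=\nu=2$ and $\kappa=8$.

**Remark 2** (Necessity). With $Q\succ0$, detectability is needed even by a centralized filter. The spectral condition is also necessary. Place the sensors consecutively on a directed cycle, followed by $k$ relays without sensors, so that $B=|\mathcal J|+k-1$. The last relay has access to no observation from the last $k$ rounds. Under any algorithm, its mean squared error for $t\ge k$ is at least
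$$\sum_{l<k}\operatorname{tr}\big(F^lQ(F^l)^\top\big)\ge\lambda_{\min}(Q)\sum_{l<k}\rho(F)^{2l}.$$
This is exponential in $B$ if $\rho(F)>1$, and at least linear if $\rho(F)=1$.

## VI. Evaluation

We evaluate the rules analytically on three examples.

**Cooperative localization:** In the model of [16], agents in the plane measure relative positions along a connected measurement graph with one anchor, so $d=2(n-1)$. Under the determinant rule, Theorem 1 bounds each agent's mean squared error in every measured displacement by $16(n-1)/t$ for $t\ge t_*$. By the triangle inequality, a node $k$ measurement edges from the anchor is located with mean squared error at most $16(n-1)k^2/t$. The communication network enters only through $t_*$.

**Sensors on a ring:** The quadratic transient in Theorem 1 cannot be shortened, apart from its logarithm.

**Proposition 1.** *On the undirected cycle with $n\ge3$, where $B=\lfloor n/2\rfloor$, take the static model with $\Omega_0=I$ and $H_j=(\cos\frac{\pi j}n,\sin\frac{\pi j}n)$. Under the determinant rule,*
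$$u_{j,t}\le2\sqrt{t+2}+\sqrt2\,\pi(t+2)^{3/2}/n.$$
*Hence $u_{j,t}/t\to0$ if $t\to\infty$ and $t/B^2\to0$.*

*Proof.* Here $M=I/2$. The symmetries of the cycle act on the $S_j$ by rotations and reflections, and the pooled matrices are unique. So $\Omega_{j,t}$ has eigenvalue $a_t$ along $H_j^\top$ and $b_t$ orthogonal to it, independently of $j$, with $a_t+b_t=t+2$.

Whatever the weights, $b_{t+1}\le b_t+(t+2)\sin^2(\pi/n)$. Therefore $b_t\le1+\pi^2(t+2)^2/(2n^2)$. Substitute this into $u_{j,t}=2\sqrt{a_tb_t}$. ■

**Target tracking along a chain:** Let $n\ge3$, and use the fixed graph
$$\mathcal N_1=\{1,n\},\qquad\mathcal N_k=\{k-1,k,n\}\ \ (1<k<n),\qquad\mathcal N_n=\{n-1,n\},$$
for which $B=n-1$. Take $d=2$, $F=\Omega_0=I$, $H_1=(1,0)$, $H_n=(0,2)$, and $H_k=0$ otherwise.

For $Q=0$, the determinant rule has error at most $20/t$ after $O(n^2\log n)$ rounds. For $Q=I$, the trace rule has limiting error $O(n^2)$. The alternatives below are exponentially worse.

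**Proposition 2.** *In this example, agent $n$ satisfies the following.*

1. *With $Q=0$ and equal weights, its mean squared error is at least $1/4$ for all $t\le2^{n-2}$.*
2. *With $Q=I$ and equal weights, its mean squared error is at least $\frac14\lfloor(4/3)^{n/2}/48\rfloor$ for all large $t$.*
3. *With $Q=I$ and the determinant rule, $\liminf_t\operatorname{tr}P_{n,t}\ge\frac12(4/3)^{n/2}$.*

*Proof.* All information matrices are diagonal; write them as $\operatorname{diag}(a_k,b_k)$. With equal weights $A$, agent $k$'s first mean coordinate is a deterministic convex combination of the prior mean and agent 1's observations. Let $c_k(t)/a_k(t)$ be the total weight on observations later than a fixed time $s$. Then $c(s)=0$ and $c(t+1)\le Ac(t)+e_1$. Induction gives
$$c_n(t)\le2^{2-n}(t-s),\qquad c_k(t)\le2^{2-n}(t-s)+2^{2-k}\quad(k<n).\tag{17}$$

For part 1, take $s=0$. Then $a_n=1+c_n\le2$, so the prior mean keeps weight at least $1/2$. Its error has unit variance and is independent of the measurement noise.

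For part 2, prediction acts on information by $\varphi(a)=a/(1+a)\ge a-a^2$. Put $m=3^{-n/2}/6$, $\eta_k=3^{-k-2}$ for $k<n$, and $\eta_n=0$. We claim that $a_k\ge m+\eta_k$ at all times. This holds initially, and $a_1\ge1$ always. The induction step has two further cases:

- For $1<k<n$, the pooled value is at least $m+\frac43\eta_k$, whose square is at most $\eta_k/3$.
- For $k=n$, it is at least $m+\eta_{n-1}/2$, whose square is at most $\eta_{n-1}/2$.

Monotonicity of $\varphi$ proves the claim. By (17), $c_n/a_n\le1/2$ whenever $1\le t-s\le(4/3)^{n/2}/48$. For each such $s$, the first coordinate of $w_s$ enters the estimation error with coefficient $1-c_n/a_n\ge1/2$. Independence gives part 2.

For part 3, at times $t\ge1$ we have $b_n\ge4$ and $b_k\le1$ for $k<n$. The trace bound in Lemma 1 gives $b_n/2\le A_{t,kn}b_n+1$. So $A_{t,kn}\ge1/4$ for all $k<n$.

Put $h_k=2(3/4)^{k-1}$, $m_1=1$ and $m_{t+1}=\varphi(m_t+h_{n-1})$. Using $a_1\le2$ and $\varphi(m+h)\le\varphi(m)+h$, induction gives $a_n(t)\le m_t$ and $a_k(t)\le m_t+h_k$ for $k<n$. The sequence $m_t$ converges to the positive root of $m^2+mh_{n-1}=h_{n-1}$. This root is at most $\sqrt{h_{n-1}}\le2(3/4)^{n/2}$. ■

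## VII. Conclusion

In linear-Gaussian models, the exponential cost of geometric pooling on directed networks comes from prescribing the weights. Greedy weights remove it with the same messages and the same update. The determinant rule finds the optimal design for a static parameter, and a weighted trace rule gives polynomial tracking error under the conditions of Theorem 3.

These results have limits. The matrix $M$ is optimal among pooling weights, but it is smaller than the centralized information $\sum_jS_j$. For random-walk tracking, a gap remains between our $O(B^2)$ bound and the universal lower bound of order $B$. When $F$ has nontrivial Jordan blocks on the unit circle, the rule needs an upper bound on $B$, and we do not claim that $\kappa$ is sharp.
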